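# GRAM–SCHMIDT FORGETS THE INITIAL BASIS: SYNCHRONIZATION OF NOISY RIEMANNIAN GRADIENT DESCENT ON ROTATION-INVARIANT LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the thin QR retraction, two copies of a Stiefel-constrained model that differ by a column permutation are known to stop being permutations of each other almost at once. We determine where they go, for losses invariant under rotations of the columns of a non-square weight. The copies merge: trained on the same loss sequence, their weights become equal up to column signs. Under the polar retraction they stay apart forever. The result requires gradient noise with a density bounded below on some ball, however small, around a bounded Lipschitz drift. The losses may be nonconvex and may change at every step, and training need not converge. A linear layer following the constrained one is allowed if it stays bounded and absorbs the triangular factor. At every constant step size $\eta$ the copies merge exponentially fast. For bounded schedules that change by at most a factor of two per step, merging is guaranteed for all such problems if and only if $\sum_k\eta_k^4=\infty$. For isotropic Gaussian noise of variance $\sigma^2$ and losses that see the $n\times p$ weight only through its span, we find the exact worst-case rate as $\eta\to0$. It is $\frac12(n-p)\sigma^4\eta^4$ per step, and pure noise attains it.

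## 1 INTRODUCTION

Many models with orthonormal weights have no preferred basis. Principal component analysis and projection layers use only the span of the columns. When a Stiefel layer feeds a linear map, a rotation of the first can be undone in the second. The basis chosen at initialization is then arbitrary, and reproducibility of the trained weights depends on what the optimizer does with it.

Consider Riemannian stochastic gradient descent with the thin QR retraction,

$$X_{k+1}=\mathrm{qf}\big(X_k-\eta_k\operatorname{grad}\ell_k(X_k)\big).\tag{1}$$

Anonymous (2027) computed the second-order defect of this retraction and showed that it breaks permutation equivariance. In their experiments, permuted copies of a network separate within a few updates, and they recommend the polar retraction in the interest of reproducibility. Rounding errors prevented them from following the copies through training, so the long-run effect of the broken symmetry remained open.

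We settle this question, in exact arithmetic, for rotation-invariant models with nondegenerate noise. An equivariant optimizer preserves the arbitrary initial choice forever. Gram–Schmidt erases it. The early separation is the start of a process that undoes the permutation.

**Contributions.**

1. **Forgetting at Every Step Size.** Under Assumption 1, any two copies that differ by a rotation or permutation merge up to signs. At a constant step size this happens almost surely, at a rate at least proportional to $\eta^4$ (Theorem 2). We assume no convexity, stationarity or mixing.

2. **The Exact Worst-Case Rate.** For span-dependent losses with isotropic Gaussian noise, the rate is at least $(\frac12-o(1))(n-p)\sigma^4\eta^4$, uniformly over loss sequences with bounded Lipschitz gradients (Theorem 3). Pure noise does no better (Theorem 4).

3. **A Sharp Threshold for Schedules.** Among the schedules of Assumption 1, forgetting is guaranteed exactly when $\sum_k\eta_k^4=\infty$ (Corollary 5).

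4. **A Method for Matrix Products Driven by Training.** The proof separates all singular values of a matrix product driven by a nonlinear, time-inhomogeneous Markov chain. It combines a conservation law with a Cramér–Rao argument on noise sequences that lead to the same weights (Section 5).

**Scope and Theoretical Regime.** We take $2\le p<n$ and compare copies that see the same losses. Without a following linear layer, the constrained weight is updated exactly by (1). With one, the triangular factor is passed on to that layer, which differs from the implementation of Anonymous (2027). Section 6 lists what is not covered.

## 2 RELATED WORK

**Retractions in Stochastic Optimization.** Bonnabel (2013) proves convergence of Riemannian SGD with general retractions, and Gess et al. (2024) give diffusion approximations over $O(1/\eta)$ steps. By Lemma 1 below, forgetting takes at least order $\eta^{-2}$ steps when gradients are bounded. Oja & Karhunen (1985) show that Gram–Schmidt selects individual eigenvectors in streaming PCA. Their unprojected gradient breaks the symmetry at first order, for one particular loss. Our gradients are tangent and our losses are general.

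**Noise and Symmetry.** SGD noise moves parameters along manifolds of minimizers (Li et al., 2022) and along scaling symmetries (Ziyin et al., 2024; Pashakhanloo & Zavatone-Veth, 2026). These works describe the drift of one run. Ours concerns two runs with common noise, and is a form of synchronization by noise (Flandoli et al., 2017) within symmetry orbits.

**Products of Random Matrices.** Repeated QR factorization is the classical way to compute Lyapunov exponents (Benettin et al., 1980). In stationary systems with distinct exponents, the frames forget a generic initial value (Ershov & Potapov, 1998). The difficulty is to prove that the exponents are distinct. For i.i.d. matrices see Furstenberg (1963) and Goldsheid & Margulis (1989); Newman (1986) computes isotropic examples.

Without stationarity, Goldsheid (2020) proves growth of the norm for Markov-dependent products. Closest to our work, Bednarski et al. (2025), following Atnip et al. (2023), show that independent uniform additive noise of size $\epsilon$ opens all singular value gaps of a fixed bounded matrix sequence at a rate of order $\epsilon^2$. Their hypothesis fails here. Our matrices depend on the training trajectory, and the noise that perturbs one matrix also changes all later ones. We obtain every gap despite this feedback, with the sharp constant in the Gaussian case.

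We borrow two tools. The circles of flags and their Jacobian in Lemma 6 appear in Lessa (2020) and Bednarski et al. (2025). Bounding growth through the norm of an averaged isometry goes back to Furstenberg (1963) and underlies Goldsheid (2020). Fisher information was also used to bound Lyapunov exponents of stationary diffusions by Bedrossian et al. (2022).

## 3 PRELIMINARIES

Fix $2\le p<n$ and $q,d\ge0$, and put $N=n-p$. Let $\mathrm{St}(p,n)$ be the set of $n\times p$ matrices with orthonormal columns. We write $\mathrm{qf}(Y)$ for the orthonormal factor in the thin QR factorization with positive diagonal, and call the diagonal entries of the triangular factor *pivots*. Let $\mathrm{skew}(A)=\frac12(A-A^\top)$, and let $\mathrm{low}(A)$ be the strictly lower triangular part. The symbols $|\cdot|$ and $\|\cdot\|_2$ denote the Euclidean (Frobenius) and operator norms.

A state is a point
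$$x=(X,V,w)\in\mathcal M=\mathrm{St}(p,n)\times\mathbb R^{p\times q}\times\mathbb R^d.$$
Here $V$ is the linear layer following $X$, absent when $q=0$, and $w$ collects all other parameters. The group $O(p)$ acts by $xQ=(XQ,Q^\top V,w)$.

The losses $\ell_0,\ell_1,\dots$ are independent random $C^1$ functions on $\mathcal M$, not necessarily identically distributed. They are *invariant*: $\ell_k(xQ)=\ell_k(x)$ for all $Q\in O(p)$. Let $(g_k,g_k^V,g_k^w)$ be the gradient of $\ell_k$ at $x_k$ in the metric induced by the ambient space. The update is

$$X_k-\eta_kg_k=X_{k+1}R_k,\qquad V_{k+1}=R_k(V_k-\eta_kg^V_k),\qquad w_{k+1}=w_k-\eta_kg^w_k,\tag{2}$$

where the first equation is a thin QR factorization. It is always defined, because tangency of $g_k$ gives $R_k^\top R_k=I+\eta_k^2g_k^\top g_k$. Passing $R_k$ to the next factor keeps the product of the two layers unchanged by the retraction, as is customary in low-rank integrators (Lubich & Oseledets, 2014).

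If the gradient at $x$ is $(g,g^V,g^w)$, invariance makes the gradient at $xQ$ equal to $(gQ,Q^\top g^V,g^w)$. Differentiating along the orbit also gives

$$X^\top g=\mathrm{skew}(g^VV^\top).\tag{3}$$

So the gradient of $\ell_k$ at $x$ is determined by its *free part*
$$z_k(x)=\big((I-XX^\top)g,\ g^V,\ g^w\big)\in\mathcal H_x:=\{Z\in\mathbb R^{n\times p}:X^\top Z=0\}\times\mathbb R^{p\times q}\times\mathbb R^d.$$

**Definition 1 (Basis Discrepancy).** Let $P_i(X)$ be the orthogonal projector onto the first $i$ columns of $X$. For two runs $x_k,x_k'$ of (2) with the same losses, started on the same orbit, set
$$\Delta_k=\max_{1\le i<p}\|P_i(X_k)-P_i(X_k')\|_2 .$$

On an orbit, $\Delta_k=0$ exactly when $x_k'=x_kQ$ for a diagonal sign matrix $Q$. Signs cannot be forgotten, since QR commutes with sign changes of the columns.

**Assumption 1 (Nondegenerate Noise).** There are constants $L,\sigma,\delta>0$ and a closed $O(p)$-invariant set $\mathcal K\subset\mathcal M$ containing $x_0$ such that, for every $k$:

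- (a) $0<\eta_k\le L$ and $\frac12\le\eta_{k+1}/\eta_k\le2$.
- (b) $|V|\le L$ on $\mathcal K$, and step $k$ from any point of $\mathcal K$ lands in $\mathcal K$ almost surely.
- (c) For $x\in\mathcal K$, the law of $z_k(x)$ dominates $\delta$ times Lebesgue measure on a ball of radius $\sigma$ in $\mathcal H_x$. Its center $b_k(x)$ is bounded by $L$ and $L$-Lipschitz on $\mathcal K$.

When $q=0$, part (b) is automatic with $\mathcal K=\mathcal M$. We write $\tau_k=\sum_{t<k}\eta_t^4$.

**Examples.** Let $f_k$ be any sequence of invariant minibatch losses with uniformly bounded and Lipschitz gradients on $\mathcal K$, and put

$$\ell_k=f_k+\tfrac12\operatorname{tr}(\Xi_kXX^\top)+\langle\Xi_k',XV\rangle+\langle\xi_k,w\rangle,\tag{4}$$

with $\Xi_k$ symmetric. The perturbation enters $z_k(x)$ through a linear surjection onto $\mathcal H_x$ that depends continuously on $(X,V)$. Hence (c) holds if the triples $(\Xi_k,\Xi_k',\xi_k)$ are i.i.d. uniform on a ball, however small.

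Weight decay provides (b). Suppose $f_k=h_k(XV,w)+\frac\lambda2|V|^2$ with $\nabla h_k$ uniformly bounded. Then $|g^V-\lambda V|\le B$ and $|g|\le B(1+|V|)$ for some $B$, so small enough steps preserve $\{|V|\le2B/\lambda\}$.

Sometimes no perturbation is needed. PCA with nondegenerate Gaussian data and batches of size at least $n$ satisfies (c), because the sample covariance has a positive continuous density on the positive definite cone.

## 4 FORGETTING THE INITIAL BASIS

### 4.1 Exact Dynamics of a Rotated Copy

**Lemma 1 (Linearization).** *Let $x_k$ be a run of (2), and let $M_k=R_{k-1}\cdots R_0$. The run from $x_0Q$ is $x_kQ_k$, where*
$$Q_k=\mathrm{qf}(M_kQ),$$
*and the product of its triangular factors is $Q_k^\top M_kQ$. The two runs satisfy*
$$\Delta_k\ge\Delta_0\exp\Big(-\tfrac12\sum_{t<k}\eta_t^2\|g_t\|_2^2\Big).$$

The copies therefore have the same $XX^\top$, $XV$ and $w$ at all times, and differ only in their basis. If the polar factorization replaces QR in (2), the update commutes with $O(p)$. Then $Q_k=Q$ and $\Delta_k=\Delta_0$ for all $k$.

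### 4.2 The Copies Merge

**Theorem 2 (Forgetting).** *Under Assumption 1 there are $c,C>0$, depending only on $n,p,q,d,L,\sigma,\delta$, such that the following hold.*

*(i) Let $Q$ and $Q'$ each be Haar distributed, with the pair independent of the losses. For example, $Q'=Q\Pi$ for a permutation $\Pi$. The runs from $x_0Q$ and $x_0Q'$ satisfy*
$$\mathbb E\,\Delta_k^{1/2}\le Ce^{-c\tau_k}\qquad\text{for all }k.$$

*(ii) Fix any $Q\in O(p)$. If $\tau_k\to\infty$, the runs from $x_0$ and $x_0Q$ satisfy $\Delta_k\to0$ in probability. If $\eta_k\equiv\eta$, then almost surely*
$$\limsup_{k\to\infty}\tfrac1k\log\Delta_k\le-2c\eta^4 .$$

Part (ii) has no exceptional initial bases. The runs may wander forever, but they come to do so in a common basis. The proof identifies this basis as the ordered left singular vectors of $X_kM_k$.

### 4.3 The Worst-Case Rate and the Threshold

The *Gaussian model* is (4) with $q=0$ and $\mathcal K=\mathcal M$, under three conditions. The $f_k$ are deterministic and invariant, with gradients bounded by $L$ and $L$-Lipschitz. Each $\Xi_k$ is a GOE matrix with off-diagonal variance $\sigma^2$. Each $\xi_k$ is $\mathcal N(0,\sigma^2I)$, and all these variables are independent. Then $z_k(x)$ is Gaussian on $\mathcal H_x$, with mean $\operatorname{grad}f_k(x)$ and covariance $\sigma^2I$.

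**Theorem 3 (Universal Rate).** *For every $\alpha\in(0,1)$ there is $\eta_*>0$, depending only on $\alpha,n,p,d,L,\sigma$, with the following property. In the Gaussian model with constant step $\eta\le\eta_*$, for every sequence $(f_k)$, every $x_0$ and every $Q\in O(p)$, the runs from $x_0$ and $x_0Q$ satisfy*
$$\limsup_{k\to\infty}\tfrac1k\log\Delta_k\le-\tfrac\alpha2(n-p)\sigma^4\eta^4\qquad\text{almost surely.}$$

**Theorem 4 (Pure Noise Is Slowest).** *In the Gaussian model with $f_k\equiv0$, let $Q$ exchange the first two columns.*

*(i) For every constant step $\eta$, almost surely $\liminf_k\frac1k\log\Delta_k\ge-\frac12(n-p)\sigma^4\eta^4$.*

*(ii) If $\sum_k\eta_k^4<\infty$, then $\Delta_k$ converges almost surely to a positive limit.*

To leading order, then, no loss sequence in the Gaussian model preserves the initial basis longer than the zero loss does. Theorems 2(ii) and 4(ii) also give the exact condition on the schedule.

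**Corollary 5 (Threshold).** *A schedule satisfying Assumption 1(a) gives $\Delta_k\to0$ in probability, for every problem satisfying Assumption 1 and every $Q$, if and only if $\sum_k\eta_k^4=\infty$.*

For $\eta_k\propto(k+1)^{-s}$ with $0\le s\le1$, the condition is $s\le\frac14$.

## 5 THE MECHANISM

### 5.1 A Conservation Law

Fix $i<p$, and let $G_\theta$ be the rotation by $\theta$ in the coordinate plane $(i,i+1)$. For a block of consecutive steps started at $x$, let $x^+(x)$ be the final state and let
$$\Gamma(x)=\sum_{t\text{ in the block}}\log\frac{(R_t)_{ii}}{(R_t)_{i+1,i+1}} .$$
We write $\Gamma_k$ when the block consists of steps $0,\dots,k-1$.

**Lemma 6 (Conservation on Circles).** *For every realization of the losses and every Borel $\psi\ge0$,*
$$\int_0^{2\pi}e^{-\Gamma(xG_\theta)}\,\psi\big(x^+(xG_\theta)\big)\,d\theta=\int_0^{2\pi}\psi\big(x^+(x)G_\theta\big)\,d\theta .$$

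Taking $\psi=1$ shows that $\mathbb E\,e^{-\Gamma_k}=1$ for a Haar initial basis, with no assumption on the noise. Fluctuations of $\Gamma_k$ should therefore push it upward. The obstacle is feedback: the weights might record each fluctuation, allowing later losses to cancel it.

### 5.2 The Weights Do Not Record the Pivots

The next result removes this obstacle. It says that $\Gamma$ remains random even when both ends of a block are known, so that Jensen's inequality is strict by a uniform amount.

**Proposition 7 (Block Inequality).** *Consider steps $k,\dots,k+m-1$ from $x\in\mathcal K$. For Borel $\psi:\mathcal M\to[0,\infty]$, put $F=e^{-\beta\Gamma}\psi(x^+)$. The inequality*
$$\mathbb EF\le e^{-c(\tau_{k+m}-\tau_k)}\big(\mathbb EF^{1/\beta}\big)^\beta\tag{5}$$
*holds for all $i,k,x,\psi$ in each of the following cases.*

*(a) Under Assumption 1, with $\beta=\frac12$, $m=2p$, and some $c>0$ depending only on $n,p,q,d,L,\sigma,\delta$.*

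*(b) In the Gaussian model, for any $\beta\in(0,\frac12]$ and $\alpha\in(0,1)$, with $c=\frac\alpha2\beta(1-\beta)N\sigma^4$, some $m$, and all constant steps $\eta\le\eta_*$. Here $m$ and $\eta_*$ depend only on $\alpha,\beta,n,p,d,L,\sigma$.*

### 5.3 From Pivots to Bases

**Lemma 8 (Pivots Control the Basis).** *Let $M$ be an invertible $p\times p$ matrix with ordered left singular vectors $U$. Let $Q$ be Haar distributed, and let $\pi_1,\dots,\pi_p$ be the pivots of $MQ$. For $0<\beta<1$ and $i<p$,*
$$\mathbb E\,\|P_i(\mathrm{qf}(MQ))-P_i(U)\|_2^\beta\le C_{p,\beta}\,\mathbb E\,(\pi_{i+1}/\pi_i)^\beta .$$

Lemma 6 and Proposition 7 make the right-hand side decay exponentially in $\tau_k$ when $M=M_k$. This proves forgetting for a random initial basis, and a zero–one argument extends it to every basis.

## 6 DISCUSSION, DELIMITATIONS, AND SCOPE

**Equivariance and reproducibility.** In our setting, QR and polar both make the represented model independent of the initial basis. Of the two, only QR makes the weights asymptotically independent of it, up to signs. This matters when columns are compared, interpreted or averaged across replicas. We make no claim about runs that see different data or start on different orbits.

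**Time scales.** The worst-case forgetting time in the Gaussian model is about $2/((n-p)\sigma^4\eta^4)$ steps, which can exceed a practical training run. Lemma 1 shows that forgetting is never faster than order $\eta^{-2}$ steps for bounded gradients. The constants $c$ and $\eta_*$ come from compactness and are not explicit.

**Cases not covered.** The convolutional architecture of Anonymous (2027) is rotation-invariant, but their update does not pass $R_k$ to the classifier, and Lemma 1 then fails. We also do not treat momentum, the square case $p=n$, or losses invariant only under permutations. Minibatch noise from a finite data set does not by itself satisfy Assumption 1(c).

## REPRODUCIBILITY STATEMENT

Every result is proved in Appendix A. None depends on numerical computation.

## A PROOFS

**Proof of Lemma 1 (Linearization).** Suppose the second run is at $x_kQ_k$ with $Q_k=\mathrm{qf}(M_kQ)$. By equivariance of the gradient, the matrix it factors is
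$$(X_k-\eta_kg_k)Q_k=X_{k+1}R_kQ_k .$$
Right multiplication by an upper triangular matrix with positive diagonal does not change $\mathrm{qf}$, so $\mathrm{qf}(R_kQ_k)=\mathrm{qf}(M_{k+1}Q)=Q_{k+1}$. The two factors are therefore $X_{k+1}Q_{k+1}$ and $R_k'=Q_{k+1}^\top R_kQ_k$. The new linear layer is $R_k'Q_k^\top(V_k-\eta_kg_k^V)=Q_{k+1}^\top V_{k+1}$, and $w_{k+1}$ is the same in both runs. This completes the induction, and the product of the $R_t'$ telescopes.

For subspaces $A,B$ of equal dimension, the distance between their projectors is $\max_{0\ne y\in A}\operatorname{dist}(y,B)/|y|$. An invertible matrix reduces this quantity by at most its condition number. The singular values of $R_t$ lie in $[1,\exp(\frac12\eta_t^2\|g_t\|_2^2)]$, which gives the last claim. □

**Proof of Lemma 6 (Conservation on Circles).** Let $M$ be the product of the triangular factors of the block started at $x$, and let $B$ be its $2\times2$ diagonal block in positions $i,i+1$. Let $\theta'$ be the argument of $B(\cos\theta,\sin\theta)^\top$. Then $M'=G_{\theta'}^\top MG_\theta$ is upper triangular with positive diagonal. By Lemma 1, $x^+(xG_\theta)=x^+(x)G_{\theta'}$, and $M'$ is the triangular product of that run. The map $\theta\mapsto\theta'$ is a diffeomorphism of the circle with
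$$\frac{d\theta'}{d\theta}=\frac{\det B}{|B(\cos\theta,\sin\theta)^\top|^2}=\frac{M'_{i+1,i+1}}{M'_{ii}}=e^{-\Gamma(xG_\theta)} .$$
Changing variables proves the identity. □

**Proof of Proposition 7 (Block Inequality).** Put $\varepsilon=\eta_k$ and let $m\ge2p$. In this proof the states of the block are indexed by $a=0,\dots,m$. Rotate $\mathbb R^n$ so that $X_0=\binom{I}{0}$.

*Step 1: coordinates for the steps.* We carry matrices $O_a=[X_a,X_a^\perp]\in O(n)$, starting from $O_0=I$. Define $\omega_a=(D_a,E_a,u_a)\in\mathbb R^{N\times p}\times\mathbb R^{p\times q}\times\mathbb R^d$ by
$$-\eta_{k+a-1}\,z_{k+a-1}(x_{a-1})=\varepsilon\,(X_{a-1}^\perp D_a,\ E_a,\ u_a).$$
By (3), the update (2) is reproduced by
$$A_a=\begin{pmatrix}\mathrm{skew}(E_aV_{a-1}^\top)&-D_a^\top\\D_a&0\end{pmatrix},\qquad O_a=O_{a-1}\,\mathrm{qf}(I+\varepsilon A_a),$$
$$V_a=\widetilde R_a(V_{a-1}+\varepsilon E_a),\qquad w_a=w_{a-1}+\varepsilon u_a .$$
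Here $\widetilde R_a$ is the leading $p\times p$ block of the triangular factor of $I+\varepsilon A_a$, and it is the triangular factor of this step in (2). Since $A_a$ is skew-symmetric, $I+\varepsilon A_a$ is invertible. Hence $O_a$, $V_a$, $w_a-w_0$ and $\Gamma$ are real-analytic functions of $(V_0,\varepsilon\omega)$ on the whole space, where $\omega=(\omega_1,\dots,\omega_m)$. These functions do not involve the losses, which affect only the law of $\omega$.

Write $X_m=\binom TB$ with $T$ of size $p\times p$, and define
$$\Phi_\varepsilon(\omega)=\Big(\frac B\varepsilon,\ \frac{V_m-V_0}\varepsilon,\ \frac{w_m-w_0}\varepsilon,\ \frac{\mathrm{low}\big(T-\mathrm{skew}((V_m-V_0)V_0^\top)\big)}{\varepsilon^2}\Big),\qquad\gamma_\varepsilon(\omega)=\frac\Gamma{\varepsilon^2}.$$
For skew $A$, the Gram matrix of $I+\varepsilon A$ is $I+\varepsilon^2A^\top A$. Its triangular factor is thus $I+\varepsilon^2R^{(2)}+O(\varepsilon^4)$, where $R^{(2)}$ is upper triangular with the same diagonal as $\frac12A^\top A$. Consequently
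$$O_m=I+\varepsilon\sum_aA_a+\varepsilon^2\Big(\sum_{a<b}A_aA_b-\sum_aR_a^{(2)}\Big)+O(\varepsilon^3),\qquad V_m=V_0+\varepsilon\sum_aE_a+O(\varepsilon^2).$$
The first-order terms in the last numerator of $\Phi_\varepsilon$ cancel. So $\Phi_\varepsilon$ and $\gamma_\varepsilon$ extend analytically, jointly in $(\varepsilon,V_0,\omega)$, to $\varepsilon=0$. The first three components of $\Phi_0$ are $\sum D_a$, $\sum E_a$ and $\sum u_a$. When all $E_a$ vanish, the fourth component and $\gamma_0$ are

$$-\mathrm{low}\sum_{a<b}D_a^\top D_b,\qquad\gamma_0=\tfrac12\sum_a\big(|D_ae_i|^2-|D_ae_{i+1}|^2\big).\tag{6}$$

For $\varepsilon>0$, $\Phi_\varepsilon$ is the composition of $\omega\mapsto x^+$ with a smooth map $\mathcal M\to\mathbb R^{\dim\mathcal M}$. Wherever $\Phi_\varepsilon$ is a submersion, $x^+$ is therefore a submersion too, and their differentials have the same kernel.

*Step 2: for each $\varepsilon\ge0$ and $V_0$, the map $(\Phi_\varepsilon,\gamma_\varepsilon)$ is a submersion on an open set of full measure.* By analyticity it suffices to find one such point.

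Let $\varepsilon=0$ first, and fix a unit vector $y\in\mathbb R^N$. Take $D_{2j}=ye_j^\top$ for $j=1,\dots,p$, and set all other coordinates to zero. Vary $D_{2j-1}$ in the direction $ye_l^\top$ and $D_{2j}$ in the opposite direction. The three sums stay fixed, and $\sum_{a<b}D_a^\top D_b$ has derivative $e_le_j^\top$.

- For $l>j$, this changes exactly one entry of the fourth component and does not change $\gamma_0$ to first order.
- For $l=j=i$, it changes $\gamma_0$ at rate $-1$ and does not change $\Phi_0$ to first order.

Varying $\omega_1$ moves the three sums arbitrarily. The differential is thus surjective.

Surjectivity at this point persists for small $\varepsilon>0$. For any $\varepsilon>0$, the map $(\Phi_\varepsilon,\gamma_\varepsilon)$ is a componentwise rescaling of $\omega\mapsto(\Phi_1,\gamma_1)(\varepsilon\omega)$. A submersion point for one positive $\varepsilon$ therefore gives one for all of them.

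*Step 3: the law of $\omega$.* Condition on $\omega_1,\dots,\omega_{a-1}$. By Assumption 1, the law of $\omega_a$ dominates $\delta_1$ times Lebesgue measure on a ball of radius $\sigma_1$. The center $\mu_a(\omega_{<a})$ is the vector $-(\eta_{k+a-1}/\varepsilon)\,b_{k+a-1}(x_{a-1})$ in the coordinates above. The constants $\delta_1,\sigma_1$ are uniform because the ratio of step sizes lies in $[2^{-m},2^m]$. Since $\mathcal K$ is closed, every $\omega_a$ in this ball keeps the state in $\mathcal K$.

Along paths in $\mathcal K$, the $\mu_a$ are uniformly bounded. By Step 1, their Lipschitz constants are $O(\varepsilon)$ on bounded sets. Define the central path by $\omega_a^\circ=\mu_a(\omega^\circ_{<a})$. For a uniform $r_0>0$, induction on $a$ shows that $|\omega-\omega^\circ|\le r_0$ implies $|\omega_a-\mu_a(\omega_{<a})|<\sigma_1$ for every $a$. Hence the law of $\omega$ dominates $\delta_1^m$ times Lebesgue measure on the ball $B(\omega^\circ,r_0)$, and $\omega^\circ$ is uniformly bounded.

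A map that is a submersion almost everywhere preserves absolute continuity of measures. Together with Steps 1 and 2, this gives a uniform $c_1>0$ such that

$$\text{the law of }x^+\text{ has an absolutely continuous part of mass at least }c_1.\tag{7}$$

*Step 4: a Cramér–Rao inequality.* By monotone convergence we may assume that $\psi$ is bounded. We may also assume $\mathbb EF>0$ and $\mathbb EF^{1/\beta}<\infty$. Let $\rho$ be the density of the absolutely continuous part of the law of $\omega$.

Call a vector field $J$ on $\omega$-space *admissible* if it is Lipschitz with compact support, $\mathrm D\Phi_\varepsilon[J]=0$, and on its support $\Phi_\varepsilon$ is a submersion and $\rho$ is bounded away from zero. Such a field changes the steps without changing $x^+$. Set
$$h=\int J\cdot\nabla\gamma_\varepsilon\,d\omega,\qquad S=\frac{\operatorname{div}J-\beta\varepsilon^2J\cdot\nabla\gamma_\varepsilon}{\rho}.$$
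We put $S=0$ off the support of $J$ and on a Lebesgue-null set carrying the singular part of the law. Then $S$ is bounded and $\mathbb ES=-\beta\varepsilon^2h$.

For smooth $\psi$ we have $J\cdot\nabla F=-\beta\varepsilon^2F\,J\cdot\nabla\gamma_\varepsilon$, so $\mathbb E[FS]=\int\operatorname{div}(FJ)\,d\omega=0$. This says that the finite signed measure $e^{-\beta\Gamma}S\rho\,d\omega$ has zero push-forward under $x^+$. Hence $\mathbb E[FS]=0$ for all bounded Borel $\psi$. With $Y=F/\mathbb EF$ we obtain
$$\mathbb E[(Y-1)S]=\beta\varepsilon^2h .$$
For $\beta=\frac12$, Cauchy–Schwarz gives

$$\mathbb EY^2\ge1+\frac{\varepsilon^4h^2}{4\,\mathbb ES^2}.\tag{8}$$

For general $r=1/\beta\ge2$, maximizing over $y\ge0$ shows that for $|\lambda|\le1$,
$$\lambda(y-1)-\big(y^r-1-r(y-1)\big)\le(r-1)\Big[\big(1+\tfrac\lambda r\big)^{\frac r{r-1}}-1\Big]-\lambda=\frac{\lambda^2}{2r(r-1)}+O(|\lambda|^3).$$
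Insert $y=Y$ and $\lambda=(r-1)\varepsilon^2hS/\mathbb ES^2$, and take expectations. The result is

$$\mathbb EY^{1/\beta}\ge1+\frac{1-\beta}2\cdot\frac{\varepsilon^4h^2}{\mathbb ES^2}-O(\varepsilon^6).\tag{9}$$

This holds as $\varepsilon\to0$, uniformly in $\psi$, provided $h$ and $S$ stay bounded and $\mathbb ES^2$ stays bounded away from zero.

*Step 5: proof of (a).* The parameters $(\varepsilon,V_0,\omega^\circ)$ lie in a compact set, in which we include $\varepsilon=0$. At each point of this set, Step 2 provides a closed ball $B'\subset B(\omega^\circ,r_0/2)$ on which $(\Phi_\varepsilon,\gamma_\varepsilon)$ is a submersion. Choose a smooth function $\kappa$ supported in $B'$ with $\int\kappa=1$, and put
$$J=\kappa\,\big[\mathrm D(\Phi_\varepsilon,\gamma_\varepsilon)\big]^\dagger(0,1),$$
where $\dagger$ is the pseudoinverse.

For all nearby parameters, $B'$ lies in $B(\omega^\circ,r_0)$ and the same formula defines a field with bounded $C^1$ norm. For $\varepsilon>0$ it is admissible by Step 3, with $h=1$ and $S$ uniformly bounded. A finite cover gives one bound $|S|\le C_1$ for all parameters. By (8),
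$$\mathbb EF\le\Big(1+\frac{\varepsilon^4}{4C_1^2}\Big)^{-1/2}(\mathbb EF^2)^{1/2}.$$
Since $\varepsilon\le L$ and $\tau_{k+m}-\tau_k\le m\,16^m\varepsilon^4$, this proves (a).

*Step 6: a nearly optimal field at $\varepsilon=0$.* Now let $q=0$, and let $\omega$ have a Gaussian density $\rho_0$ with covariance $\sigma^2I$ and arbitrary mean. Put $m'=m-2p$. For $j\in\{i,i+1\}$, let $y^j\in\mathbb R^{m'N}$ collect the $j$-th columns of $D_{2p+1},\dots,D_m$, and let $\zeta^j=y^j-\mathbb Ey^j$. Call the remaining coordinates of $\omega$ *$j$-frozen*.

Each strictly lower entry in (6) pairs two different columns. Hence $\Phi_0$ is affine in $y^j$, and at most $N+p-1<n$ of its components depend on $y^j$. Let $\Pi_j$ be the orthogonal projector onto the kernel of the linear part. It has corank less than $n$ and depends only on the $j$-frozen coordinates. It is smooth on the open set of full measure where that linear part has maximal rank.

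With the last $m'$ steps fixed, (6) shows that $\Phi_0$ is an invertible affine function of the corresponding map for the first $2p$ steps. By Step 2, $\Phi_0$ is therefore a submersion whenever $(\omega_1,\dots,\omega_{2p})$ lies in a certain open set of full measure. Let $\mathcal U_j$ be the open, full-measure set of $j$-frozen coordinates that satisfy this condition and the maximal rank condition.

Let $\Theta^j$ be the field that moves $y^j$ with velocity $\Pi_j\zeta^j$ and fixes the other coordinates. Then $\mathrm D\Phi_0[\Theta^j]=0$ and
$$\frac{\operatorname{div}(\rho_0\Theta^j)}{\rho_0}=\operatorname{tr}\Pi_j-\frac{|\Pi_j\zeta^j|^2}{\sigma^2}.$$
Since $\Pi_j$ is independent of $\zeta^j$, the right side differs from $m'N-|\zeta^j|^2/\sigma^2$ by a centered variable of variance at most $2n$.

Put $\Theta=\Theta^i-\Theta^{i+1}$, $S_0=\operatorname{div}(\rho_0\Theta)/\rho_0$ and $h_0=\mathbb E[\Theta\cdot\nabla\gamma_0]$. Using (6) and the independence of $\zeta^i$ and $\zeta^{i+1}$,
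$$h_0=\sum_{j=i}^{i+1}\mathbb E\langle y^j,\Pi_j\zeta^j\rangle\ge2\sigma^2(m'N-n),\qquad\Big|\,\|S_0\|_{L^2}-2\sqrt{m'N}\,\Big|\le2\sqrt{2n}.$$
We can therefore fix $m$, independently of the mean, so that $\mathbb ES_0^2>0$ and

$$\frac{h_0^2}{\mathbb ES_0^2}>\alpha\,mN\sigma^4.\tag{10}$$

It remains to cut off $\Theta$. Multiply $\Theta^j$ by smooth functions of the $j$-frozen coordinates that have compact support in $\mathcal U_j$ and increase to $1$ there. They are constant along $\Theta^j$, so they simply multiply its weighted divergence. Then multiply by $\chi(\omega/R)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near the origin. Since $\Theta$ grows at most linearly, the extra term in $S_0$ is bounded uniformly in $R\ge1$ and tends to zero pointwise as $R\to\infty$. By dominated convergence, (10) holds for a smooth field $\Theta$ with $\mathrm D\Phi_0[\Theta]=0$, compactly supported in the set where $\Phi_0$ is a submersion.

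*Step 7: proof of (b).* Fix this $m$, and suppose that (5) fails along a sequence of instances with $\varepsilon\to0$. Pass to a subsequence on which $i$ is constant and $\omega^\circ$ converges. Let $\rho_0$ be the Gaussian density of Step 6 centered at the limit, and let $\Theta$ be the corresponding field.

The true density is
$$\rho(\omega)\propto\exp\Big(-\frac1{2\sigma^2}\sum_a|\omega_a-\mu_a(\omega_{<a})|^2\Big),$$
with the same normalization as $\rho_0$. The $\mu_a$ have Lipschitz constants $O(\varepsilon)$ on bounded sets. So $\log\rho$ and its almost-everywhere gradient converge locally uniformly to those of $\log\rho_0$.

Let $\Theta_\varepsilon$ be the orthogonal projection of $\Theta$ onto $\ker\mathrm D\Phi_\varepsilon$. For small $\varepsilon$, $\Phi_\varepsilon$ is a submersion on the support of $\Theta$, and $\Theta_\varepsilon\to\Theta$ in $C^1$. The field $J=\rho\,\Theta_\varepsilon$ is then admissible, with $h\to h_0$, $S\to S_0$ in $L^\infty$, and $\mathbb ES^2\to\mathbb ES_0^2$. By (9) and the strict inequality (10), far enough along the sequence we have, for all $\psi$,
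$$\mathbb EY^{1/\beta}\ge\exp\big(\tfrac\alpha2(1-\beta)\,mN\sigma^4\varepsilon^4\big).$$
Raising this to the power $\beta$ gives (5), a contradiction. □

**Proof of Lemma 8 (Pivots Control the Basis).** Write $MQ=U\Sigma W$, where $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_p)$ and $W$ is Haar distributed. Let $\nu_j$ be the absolute value of the leading $j\times j$ minor of $W$, with $\nu_0=1$. These are almost surely positive.

Split the matrices into blocks after index $i$. The first $i$ columns of $\Sigma W$ span the graph of $\Sigma_2W_{21}W_{11}^{-1}\Sigma_1^{-1}$. All singular values of $W_{11}$ are at most $1$, so $\|W_{11}^{-1}\|_2\le1/\nu_i$. Therefore
$$\|P_i(\mathrm{qf}(MQ))-P_i(U)\|_2\le\frac{s_{i+1}}{s_i\,\nu_i}.$$
The volume $\pi_1\cdots\pi_j$ spanned by the first $j$ columns lies between $\nu_js_1\cdots s_j$ and $s_1\cdots s_j$. Applying this for $j=i-1,i,i+1$ gives
$$\frac{\pi_{i+1}}{\pi_i}\ge\nu_{i-1}\nu_{i+1}\frac{s_{i+1}}{s_i}.$$
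The lemma follows with $C_{p,\beta}=\max_i\mathbb E\nu_i^{-\beta}/\mathbb E(\nu_{i-1}\nu_{i+1})^\beta$, provided $\mathbb E\nu_i^{-\beta}<\infty$.

To check this, realize the first $i$ columns of $W$ as $Z(Z^\top Z)^{-1/2}$ for a standard Gaussian $p\times i$ matrix $Z$. This factor is independent of $Z^\top Z$. The top $i\times i$ block $Z_1$ satisfies $|\det Z_1|=\nu_i\det(Z^\top Z)^{1/2}$. The left side is a product of independent $\chi_1,\dots,\chi_i$ variables, so its negative moment of order $\beta<1$ is finite. By independence, so is that of $\nu_i$. □

**Proof of Theorems 2 and 3 (Forgetting and Universal Rate).** Suppose that Assumption 1 holds and that (5) holds with parameters $\beta,m,c$. The Gaussian model satisfies Assumption 1 once $\eta\le L$.

*Step 1: the pivots separate.* Fix $i$. For Borel $\psi\ge0$ and a block of steps, define
$$\|\psi\|_*=\sup_{x\in\mathcal K}\Big(\frac1{2\pi}\int_0^{2\pi}\psi(xG_\theta)^{1/\beta}\,d\theta\Big)^\beta,\qquad\mathcal T\psi(x)=\mathbb E\big[e^{-\beta\Gamma(x)}\psi(x^+(x))\big].$$
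Apply (5) at $xG_\theta$, raise it to the power $1/\beta$, and integrate over $\theta$. By Tonelli's theorem, Lemma 6 and the fact that $x^+\in\mathcal K$,
$$\|\mathcal T\psi\|_*\le e^{-c(\tau_{k+m}-\tau_k)}\|\psi\|_* .$$
For a block shorter than $m$, Jensen's inequality replaces (5) and gives $\|\mathcal T\psi\|_*\le\|\psi\|_*$.

The losses are independent, so $x\mapsto\mathbb Ee^{-\beta\Gamma_k(x)}$ is a composition of such operators applied to the constant $1$, with at most one short block. If $Q$ is Haar distributed, so is $QG_\theta$. Averaging over $\theta$ and using Jensen's inequality once more gives
$$\mathbb E\,e^{-\beta\Gamma_k(x_0Q)}\le e^{cmL^4}e^{-c\tau_k}.$$

*Step 2: random bases merge.* By Lemma 1, $e^{-\Gamma_k(x_0Q)}$ is the ratio $\pi_{i+1}/\pi_i$ of pivots of $M_kQ$. Apply Lemma 8 conditionally on the losses, once for $Q$ and once for $Q'$, and sum over $i$. The triangle inequality gives

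$$\mathbb E\Delta_k^\beta\le Ce^{-c\tau_k}.\tag{11}$$

With Proposition 7(a), this is Theorem 2(i). The same bound holds for runs started from any $x\in\mathcal K$ at any time $t$, with $\tau_k-\tau_t$ in place of $\tau_k$.

*Step 3: all bases merge.* Fix numbers $a_k\ge0$ with $\sum_ka_ke^{-c\tau_k}<\infty$. Call two runs on an orbit *equivalent* if $a_k\Delta_k^\beta\to0$. For each realization of the losses, this is an equivalence relation.

Fix $t$ and $x\in\mathcal K$. By (11), $\sum_ka_k\Delta_k^\beta$ has finite expectation for independent Haar $Q,Q'$. So almost surely, almost all pairs of runs started at time $t$ on the orbit of $x$ are equivalent. By Fubini's theorem there is then a unique class of full Haar measure. Let $\varphi_t(x)$ be the probability that the run from $x$ lies outside it. We have $\int\varphi_t(xQ)\,dQ=0$ for every $x\in\mathcal K$. Since the volume of $\mathcal M$ is $O(p)$-invariant, $\varphi_t=0$ almost everywhere on $\mathcal K$.

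A block of steps acts on the orbit by $Q\mapsto\mathrm{qf}(MQ)$. This is a diffeomorphism of $O(p)$, with inverse $Q\mapsto\mathrm{qf}(M^{-1}Q)$, so it carries the class of full measure to the class of full measure. By independence of the losses,
$$\varphi_t(x)=\mathbb E\,\varphi_{t+m}(x^+).$$
The absolutely continuous part in (7) contributes nothing to this expectation. Hence $\sup_{t,x}\varphi_t(x)\le(1-c_1)\sup_{t,x}\varphi_t(x)$, which forces $\varphi\equiv0$. For every $x_0\in\mathcal K$ and every $Q$, the runs from $x_0$ and $x_0Q$ thus satisfy $a_k\Delta_k^\beta\to0$ almost surely.

*Step 4: choice of weights.* Suppose $\tau_k\to\infty$. Every subsequence has a further subsequence along which $e^{-c\tau_k}$ is summable. Taking $a_k$ to be its indicator gives $\Delta_k\to0$ almost surely along it. Hence $\Delta_k\to0$ in probability.

For a constant step, take $a_k=e^{c'\tau_k}$ and let $c'\uparrow c$ along a sequence. This gives
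$$\limsup_k\tfrac1k\log\Delta_k\le-c\eta^4/\beta\qquad\text{almost surely.}$$
With Proposition 7(a), this completes Theorem 2. For Theorem 3, apply Proposition 7(b) with $\alpha'$ in place of $\alpha$, choosing $\alpha'<1$ and $\beta$ so that $\alpha'(1-\beta)\ge\alpha$. □

**Proof of Theorem 4 (Pure Noise Is Slowest).** Conditionally on the past, $(X_k^\perp)^\top g_k$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The matrices $g_k^\top g_k$ are therefore i.i.d. Write $s_{jl}$ for the entries of $g_k^\top g_k$, and note that $\mathbb Es_{12}^2=N\sigma^4$.

Take $i=1$. Since $R_k^\top R_k=I+\eta_k^2g_k^\top g_k$, we have $\Gamma_{k+1}-\Gamma_k=A_k+B_k$, where
$$A_k=\tfrac12\log\frac{1+\eta_k^2s_{11}}{1+\eta_k^2s_{22}},\qquad B_k=\tfrac12\log\Big(1+\frac{\eta_k^4s_{12}^2}{(1+\eta_k^2s_{11})(1+\eta_k^2s_{22})-\eta_k^4s_{12}^2}\Big).$$
The last denominator is at least $1$, so $B_k\ge0$ and $0<\mathbb EB_k\le\frac12N\sigma^4\eta_k^4$. Also put
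$$C_k=\frac{(R_k)_{12}}{(R_k)_{11}}=\frac{\eta_k^2s_{12}}{1+\eta_k^2s_{11}}.$$
The triples $(A_k,B_k,C_k)$ are independent. Both $A_k$ and $C_k$ are symmetrically distributed, with variance $O(\eta_k^4)$.

By Lemma 1, the two runs have the same $P_j$ for $j\ge2$, and the first column of $Q_k$ is proportional to $((M_k)_{12},(M_k)_{22},0,\dots,0)^\top$. Using $M_{k+1}=R_kM_k$,
$$\Delta_k=(1+Z_k^2)^{-1/2},\qquad Z_k=\frac{(M_k)_{12}}{(M_k)_{22}}=e^{\Gamma_k}\sum_{t<k}e^{-\Gamma_t}C_t .$$

(i) For a constant step, $\Gamma_k/k\to\mathbb EB_0>0$ and $C_t=o(t)$ almost surely. The series therefore converges absolutely, and
$$\liminf_k\tfrac1k\log\Delta_k\ge-\mathbb EB_0\ge-\tfrac12N\sigma^4\eta^4 .$$

(ii) If $\sum\eta_k^4<\infty$, both $\sum A_k$ and $\sum B_k$ converge almost surely, so $\Gamma_k$ converges. The sum $\sum_{t<k}e^{-\Gamma_t}C_t$ is a martingale transform with almost surely finite total conditional variance, so it converges too. Thus $Z_k$ has a finite limit and $\Delta_k$ has a positive one. □
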